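\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Pl}[1]{\mathsf{P}_{#1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Sweep}{Sweep}

\title{\bf Protection in zero-sum turn games:\\
security guarantees at a cost independent of the size of the game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
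This paper determines how much simulation is needed to protect the two
players of a zero-sum turn game against given lists of $m$ and $n$ pure
policies. Anderson, Darken, and Hespanha obtained such protection from a
$Q$-function that is an exact fixed point on an invariant set of states,
which may be the entire state-space. We remove both the fixed-point and
the invariance conditions. For deterministic games, $mn$ episodes give
exact protection. For stochastic games with total payoff in $[0,1]$, one
sweep of Boltzmann backups over $O(mn\epsilon^{-2}\log(2mn/\delta))$
episodes gives pure policies that protect both players at a common level,
up to $\epsilon$ and with probability $1-\delta$. Neither bound depends on
the number of states, the number of actions, or the horizon. The first is
optimal up to a constant and the second up to the logarithm. Our policies
use the history of play, and we prove that this is unavoidable in
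stochastic games, where state-feedback requires a number of episodes
proportional to the number of states. For a broad class of deterministic
games, we also obtain state-feedback policies at a cost independent of the
number of states.
\end{abstract}

\section{Introduction}\label{sec:intro}

Most games of strategy are too large to solve, so a policy learned from
simulations rarely comes with a guarantee against every opponent. For turn
games, Anderson, Darken, and Hespanha~\cite{ADH} proposed a more attainable
goal: to find pure policies and one security level that both players can
defend against given lists of opponents, such as heuristics written by
experts. Their main security result~\cite[Corollary~2]{ADH} delivers this
when a $Q$-function satisfies the dynamic programming equation exactly, on
a set of states that is invariant for the listed and the greedy policies.

That result leaves the cost of protection open. With just two listed
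policies per player, the smallest invariant set can be exponentially large
in the horizon (Remark~\ref{rem:invariant}). In stochastic games there is a
further obstacle, because finitely many samples do not produce an exact
fixed point. We show that the cost is governed by the lengths $m$ and $n$
of the lists, and that the size of the game plays no role. The problem is
formulated in Section~\ref{sec:games}.

For deterministic games, we observe in Section~\ref{sec:dp} that one episode
for each pair of listed policies suffices, provided that the players
remember the history. When the state nearly determines the score, we
show how to remove this memory at a cost that, for fixed $m$ and $n$, is
polynomial in the horizon.

Our main result, Theorem~\ref{th:main} in Section~\ref{sec:sweep}, concerns
stochastic games. The difficulty is that some histories are frequent and
must be solved, others are never seen twice, and in between lie many whose
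values can be estimated only roughly. Maximizing such estimates
creates biases that add up across the game tree. We propose a backup in
which the cost of each selection cancels exactly, so that
\[
  \frac{4mn}{\epsilon^2}\ln\frac{m^2+n^2}{\delta}
\]
episodes suffice on average, in every turn game with payoff in $[0,1]$ that
terminates in finite time. Section~\ref{sec:finite} shows that the policies can also be
computed and stored without enumerating the states.

We prove in Section~\ref{sec:lower} that little can be improved. Every
method needs order $mn/\epsilon^2$ episodes. Moreover, no bound independent
of the size of the game exists if one insists on state-feedback, or if the
listed policies may randomize.

\subsection{Related work}

\emph{Security against all opponents} can be learned from a number of
samples that grows with the number of states~\cite{Rmax,SWYY}. The
certificates of Zhang and Sandholm~\cite{ZS20,ZS21} may be much smaller than
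the game, but finding one can take time exponential in the size of the
smallest~\cite[Theorem~6.6]{ZS20}. Liu, Wang, and Jin~\cite{LWJ} treat a
finite class of opponents. They compete with the best policy in hindsight,
which is a more demanding goal than ours, and their bounds grow with the
numbers of states and actions and with the horizon.

\emph{Empirical game theory}~\cite{WTG,PSRO} estimates and solves the
$m\times n$ matrix game between the listed policies. This gives protection
by \emph{mixed} policies, for which bandit algorithms~\cite{ACFS} need only
$\tilde O((m+n)/\epsilon^2)$ episodes. A pure policy drawn from the mixture
need not offer any protection, whereas we ask for pure policies, as
in~\cite{ADH}. Trees generated by a few policies appear
in~\cite{DG,BKLP,KCW}, and Lemma~\ref{le:det} is ordinary backward induction
on the simulation tree of~\cite{DG}.

The \emph{removal of randomization} by exploiting chance events goes back
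to~\cite{DWW}. Finite-sample versions for one-step prediction problems
are given in~\cite{LMZ,NR}. Our Lemma~\ref{le:round} follows~\cite{LMZ} in
using limited independence to round the decisions at rare inputs.

\emph{Exponential weights}~\cite{Vovk}, their recursive implementation on
game trees~\cite{KMMV}, and the PAC-Bayes practice of charging a selection
its log-likelihood ratio~\cite{McA} are the ingredients of our backup. To
our knowledge, their combination in Proposition~\ref{pr:moment} and the
resulting bound for pure policies are new. Theorem~\ref{th:lower} uses the
two-move games of~\cite{GKK} and a standard bandit
argument~\cite{ACFS}.

\section{Zero-sum turn games}\label{sec:games}

We use the model of~\cite{ADH}. A finite state-space $\cS$ is divided into
the states $\cS_1$ at which $\Pl1$ moves and the states $\cS_2$ at which
$\Pl2$ moves. Play starts at a fixed state $s_1$. After an action $a_t$ from
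a finite set $\cA$, the next state and the reward of the mover are drawn from
a finitely supported distribution $P(s_{t+1},r_{t+1}\mid s_t,a_t)$. The game
is \emph{deterministic} when all these distributions are point masses.
Throughout, the game terminates in finite time: whatever the actions, only
the first $T$ moves can yield a nonzero reward.

\subsection{Policies and payoffs}

A \emph{history} is a sequence $h=(s_1,a_1,r_2,s_2,\dots,s_t)$ whose
transitions have positive probability. Its \emph{score} is
\[
  c(h):=\sum_{\tau<t}\sgn_1(s_\tau)\,r_{\tau+1},
\]
where $\sgn_1$ equals $1$ on $\cS_1$ and $-1$ on $\cS_2$. The \emph{payoff}
is the score after $T$ moves. A \emph{pure policy} for $\Pl{i}$ assigns an
action to each history that ends in $\cS_i$. It is a \emph{state-feedback}
policy if this action depends only on the last state. We write
$J(\pi_1,\pi_2)$ for the expected payoff, which $\Pl1$ maximizes and $\Pl2$
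minimizes.

\subsection{Protection and restricted saddle-points}

We are given lists of pure policies $\mu_1,\dots,\mu_m$ for $\Pl1$ and
$\nu_1,\dots,\nu_n$ for $\Pl2$. A triple $(\pi_1,\pi_2,v)$, formed by two pure
policies and a number, is \emph{$\epsilon$-protective} if
\begin{equation}\label{eq:protect}
  \min_{j}J(\pi_1,\nu_j)\ge v-\epsilon,\qquad
  \max_{i}J(\mu_i,\pi_2)\le v+\epsilon .
\end{equation}
The content of~\eqref{eq:protect} is that the same level $v$ serves both
players. The triple is a \emph{restricted $\epsilon$-saddle-point} if, in
addition,
\begin{equation}\label{eq:self}
  |J(\pi_1,\pi_2)-v|\le\epsilon .
\end{equation}
In these terms, the conclusion of~\cite[Corollary~2]{ADH} at $s_1$ is that the
greedy state-feedback policies form a restricted $0$-saddle-point with
$v=\sgn_1(s_1)\max_aQ(s_1,a)$.

A \emph{learner} does not know $P$. It can simulate \emph{episodes} of $T$
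moves from $s_1$, choosing the actions of both players, and it can evaluate
the listed policies.

\section{Dynamic programming}\label{sec:dp}

The game tree has three kinds of nodes. The \emph{decision nodes} are the
histories $h$ with fewer than $T$ moves, the \emph{chance nodes} $ha$ are
decision nodes followed by an action, and the \emph{leaves} are the histories
with $T$ moves. For a node $u$, let $w(u)>0$ be the product of the
transition probabilities along $u$, and let
\begin{align*}
  \cI_u&:=\{i:\mu_i\text{ prescribes every action of $\Pl1$ in }u\},\\
  \cJ_u&:=\{j:\nu_j\text{ prescribes every action of $\Pl2$ in }u\}.
\end{align*}
The learner can compute these two sets, but does not know $w(u)$. The pair
$(\mu_i,\nu_j)$ reaches $u$ with probability $w(u)$ if
$(i,j)\in\cI_u\times\cJ_u$, and never reaches it otherwise.

We work on the subtree $\cT$ of nodes at which both sets are nonempty, and
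``child'' always means a child in $\cT$. The definitions give two rules.
\begin{enumerate}
\item[(T1)] The children of a decision node $h$ of $\Pl1$ inherit $w(h)$ and
$\cJ_h$, and their sets $\cI_{ha}$ partition $\cI_h$. The same holds for
$\Pl2$ with $\cI$ and $\cJ$ exchanged.
\item[(T2)] The children of a chance node $u$ inherit $\cI_u$ and $\cJ_u$, and
their values of $w$ add up to $w(u)$.
\end{enumerate}
Consequently, if $\pi_1$ selects a child at each decision node of $\Pl1$ in
$\cT$, then its play against $\nu_j$ visits only nodes $u\in\cT$ with
$j\in\cJ_u$. The analogous statement holds for $\Pl2$, so actions outside
$\cT$ can be left arbitrary.

\begin{lemma}[Deterministic games]\label{le:det}
In a deterministic game, a restricted $0$-saddle-point can be computed from
$mn$ episodes.
\end{lemma}

\begin{proof}
Simulate each pair $(\mu_i,\nu_j)$ once. The union of these plays is $\cT$.
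Let $V$ be the payoff at a leaf, the value of the only child at a chance
node, and the largest (smallest) value of a child at a decision node of
$\Pl1$ ($\Pl2$). Let $\pi_1,\pi_2$ select children attaining these extrema and
let $v$ be the value at the root. The play of $(\pi_1,\nu_j)$ stays in $\cT$
and $V$ never decreases along it. Likewise, $V$ never increases along the
play of $(\mu_i,\pi_2)$, and it is constant along that of $(\pi_1,\pi_2)$.
\end{proof}

\begin{remark}[Invariant sets]\label{rem:invariant}
Let the states form a complete binary tree of depth $T$, and let each list
consist of ``always left'' and ``always right.'' Invariance in~\cite{ADH} is
required from every state of the set, so an invariant set that contains
the root contains the whole tree. Lemma~\ref{le:det} uses four episodes, and
here its policies are state-feedback because the state determines the
history.
\end{remark}

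When different histories lead to the same state, the policies of
Lemma~\ref{le:det} may treat them differently. This can be repaired by
protecting against longer lists. Call a state \emph{terminal} if no nonzero
reward can follow it. We say that a game has \emph{spread}
$\Delta\in\{0,1,\dots\}$ if the scores of any two histories ending in the same
non-terminal state differ by an integer of absolute value at most $\Delta$.
Games that pay only at the end, and games whose state includes the score,
have spread $0$.

\begin{corollary}[State-feedback]\label{co:feedback}
Consider a deterministic game with spread $\Delta$ and lists of
state-feedback policies. A $0$-protective triple with state-feedback
policies can be computed from at most $(T+1)^{(m+n)(\Delta+1)-2}$ episodes.
\end{corollary}

\begin{proof}
Put $n':=n(\Delta+1)$ and extend the indices periodically, so that
$\nu_{\ell+n}=\nu_\ell$. A \emph{schedule} is a sequence
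$1\le\ell_1\le\dots\le\ell_T\le n'$, regarded as the policy that uses
$\nu_{\ell_t}$ at time $t$. There are
$\binom{T+n'-1}{n'-1}\le(T+1)^{n'-1}$ schedules. Define schedules for $\Pl1$ in
the same way, and let $(\sigma_1,\sigma_2,v)$ be the result of applying
Lemma~\ref{le:det} to the two lists of schedules. We convert $\sigma_1$ into a
state-feedback policy. The conversion of $\sigma_2$ is symmetric.

A \emph{witness} for a state $s$ is a pair $(h,\ell)$ with $1\le\ell\le n'$,
where $h$ is a decision node that ends in $s$ and is reached by $\sigma_1$
against a schedule whose entries for the moves in $h$ are at most $\ell$.
All such $h$ lie on simulated plays. Among the witnesses for $s$, let
$(h_s,\ell_s)$ minimize $n\,c(h)+\ell$. For $s\in\cS_1$ set
$\pi_1(s):=\sigma_1(h_s)$, with an arbitrary action if $s$ has no witness.

Fix $j$, and let $s_t$, $a_t$, $c_t$ be the states, actions, and scores in the
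play of $(\pi_1,\nu_j)$. We may assume that $s_1$ is not terminal. We claim
that each non-terminal $s=s_t$ has a witness and that
\begin{equation}\label{eq:witness}
  n\,c(h_s)+\ell_s\le n\,c_t+j .
\end{equation}
For $t=1$ this follows from the witness $(s_1,1)$. Suppose that it holds at
time $t$, and put
\[
  d:=c_t-c(h_s),\qquad \ell':=nd+j .
\]
By the assumption on the spread, $d$ is an integer with $d\le\Delta$.
By~\eqref{eq:witness}, $\ell'\ge\ell_s\ge1$, which forces $d\ge0$. Since
$\ell_s\le\ell'\le n'$, the schedule that leads to $h_s$ can be continued with
the constant entry $\ell'$. Because $\nu_{\ell'}=\nu_j$ and
$\sigma_1(h_s)=\pi_1(s)$, the action taken at $h_s$ is then $a_t$, whichever
player moves. The resulting history $h'$ ends in $s_{t+1}$ and has score
$c_{t+1}-d$.

If $s_{t+1}$ is not terminal, then $h'$ has fewer than $T$ moves and
$(h',\ell')$ is a witness with $n\,c(h')+\ell'=n\,c_{t+1}+j$. This
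proves~\eqref{eq:witness} at time $t+1$. If $s_{t+1}$ is terminal, as it
eventually must be, then $c(h')$ is the payoff of $\sigma_1$ against a
schedule. Hence $J(\pi_1,\nu_j)=c_{t+1}\ge c(h')\ge v$.
\end{proof}

\section{Boltzmann backups}\label{sec:sweep}

We now turn to stochastic games, in which the episodes may cover a
negligible part of $\cT$. From here on, payoffs lie in $[0,1]$. Any other
known interval is handled by an affine change of the payoff.

Given $N>0$, simulate each pair $(\mu_i,\nu_j)$ an independent Poisson number
of times with mean $N$. Let $K_z$ be the total number of episodes that end at
the leaf $z\in\cT$, and let $\kappa_z:=|\cI_z|\,|\cJ_z|$. By the splitting property of the
Poisson distribution, the $K_z$ are \emph{independent} Poisson variables
with means $N\kappa_zw(z)$. The contribution of $z$ to an expected payoff and
its unbiased estimate are
\[
  g(z):=w(z)\,c(z),\qquad \hat g(z):=\frac{K_z\,c(z)}{N\kappa_z}.
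\]

The policies are produced by a recursive procedure $\Sweep(u,p,q)$ with a
parameter $\lambda>0$. Its inputs are a node $u\in\cT$ and positive
probability vectors $p$ on $\cI_u$ and $q$ on $\cJ_u$, which we call
\emph{weights}. It fixes an action at every decision node in the subtree of
$u$, and it returns a triple $(V,p',q')$ formed by a number and new weights on
the same sets.
\begin{enumerate}
\item \emph{Leaf $z$.} Return $(\hat g(z),p,q)$.

\item \emph{Chance node.} List the children $u_1,\dots,u_d$ according to an
order on reward--state pairs fixed before sampling. Starting from
$(p^0,q^0):=(p,q)$, compute in turn
\[
  (V_l,p^l,q^l):=\Sweep(u_l,p^{l-1},q^{l-1}),\qquad l=1,\dots,d,
\]
and return $(V_1+\dots+V_d,\,p^d,\,q^d)$.

\item \emph{Decision node $h$ of $\Pl1$.} For every child $ha$, compute
$(Q_a,p^a,q^a):=\Sweep(ha,p(\cdot\mid\cI_{ha}),q)$. Set
\begin{equation}\label{eq:backup1}
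  V:=\frac1\lambda\ln\sum_ap(\cI_{ha})e^{\lambda Q_a},\qquad
  \beta(a):=p(\cI_{ha})e^{\lambda(Q_a-V)} .
\end{equation}
Draw $a^*$ from the distribution $\beta$ and fix $\pi_1(h):=a^*$. Return $V$,
the weights $p'_i:=\beta(a)p^a_i$ for $i\in\cI_{ha}$, and $q':=q^{a^*}$.

\item \emph{Decision node $h$ of $\Pl2$.} For every child $ha$, compute
$(Q_a,p^a,q^a):=\Sweep(ha,p,q(\cdot\mid\cJ_{ha}))$. Set
\begin{equation}\label{eq:backup2}
  V:=-\frac1\lambda\ln\sum_aq(\cJ_{ha})e^{-\lambda Q_a},\qquad
  \beta(a):=q(\cJ_{ha})e^{-\lambda(Q_a-V)} .
\end{equation}
Draw $a^*$ from $\beta$ and fix $\pi_2(h):=a^*$. Return $V$, $p':=p^{a^*}$, and the
weights $q'_j:=\beta(a)q^a_j$ for $j\in\cJ_{ha}$.
\end{enumerate}
Each draw uses an independent uniform variable attached to its node. The
draws belong to the learner: once they are fixed, $\pi_1$ and $\pi_2$ are pure.
We run the procedure at the root with uniform weights and denote by $v$ the
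number returned.

Although the procedure is described on all of $\cT$, it does not require
knowledge of $\cT$. On a subtree that no episode has visited, induction shows
that it returns $V=0$ and leaves the weights unchanged. Such subtrees can
be skipped, and their actions evaluated only when needed.

\begin{theorem}[Protection in stochastic games]\label{th:main}
Let $\epsilon,\delta\in(0,1)$ and choose
\[
  N\ge\frac{4}{\epsilon^2}\ln\frac{m^2+n^2}{\delta},\qquad
  \lambda=\frac{N\epsilon}{2}.
\]
In every turn game that terminates in finite time and has payoffs in
$[0,1]$, the procedure above uses $mnN$ episodes on average, and
$(\pi_1,\pi_2,v)$ is $\epsilon$-protective with probability at least
$1-\delta$.
\end{theorem}

The total number of episodes is Poisson, so it exceeds $2mnN$ with
probability at most $(e/4)^{mnN}\le\delta$. A fixed budget of $2mnN$ episodes
therefore at most doubles the probability of failure.

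Two mechanisms are at work. At a chance node, an opponent who has done well
in the earlier branches gains weight, and the later branches compensate.
At a decision node, the draw favors children with lucky samples, but the
node reports $V$ instead of $Q_{a^*}$, which deducts the logarithm of the
likelihood ratio of the draw, divided by $\lambda$. The next proposition makes
this precise.

For $j\in\cJ_u$, let $G_j(u)$ be the sum of $g(z)$ over the leaves that can be
reached from $u$ when the players use $\pi_1$ and $\nu_j$. At the root,
$G_j=J(\pi_1,\nu_j)$. For $i\in\cI_u$, define $\tilde G_i(u)$ in the same way
from $\mu_i$ and $\pi_2$.

\begin{proposition}\label{pr:moment}
Let $0<\lambda\le N$. Fix a node $u\in\cT$ and non-random weights $p,q$, and let
$(V,p',q')=\Sweep(u,p,q)$. For all $j\in\cJ_u$ and $i\in\cI_u$, the variables
\[
  Z_j(u):=\frac{q_j}{q'_j}\,e^{\lambda(V-G_j(u))},\qquad
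  \tilde Z_i(u):=\frac{p_i}{p'_i}\,e^{\lambda(\tilde G_i(u)-V)}
\]
have expected value at most $\exp(\lambda^2w(u)/N)$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{pr:moment}]
We prove the bound on $Z_j$ by induction from the leaves, for all input
weights simultaneously. At a child, $Z_j$ is understood with the weights that
the child receives. Note that the outcome of a call depends only on its
inputs and on the counts and uniform variables in its subtree, and that
disjoint subtrees have independent counts and uniform variables.

\emph{Leaf.} Let $\theta=\pm\lambda$ and $x:=\theta c(z)/(N\kappa_z)$, so that
$|x|\le1$. The moment generating function of $K_z$ and the inequality
$e^x-1-x\le x^2$ give
\begin{equation}\label{eq:leaf}
  \ln\E e^{\theta(\hat g(z)-g(z))}
  =N\kappa_zw(z)\,(e^x-1-x)\le\frac{\lambda^2w(z)}{N}.
\end{equation}
Since $q'=q$, the case $\theta=\lambda$ is the required bound.

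\emph{Chance node.} Both $V$ and $G_j$ are sums over the children, and
$q_j/q'_j=\prod_lq^{l-1}_j/q^l_j$. Therefore
\[
  Z_j(u)=\prod_{l=1}^dZ_j(u_l).
\]
Conditioning on the randomness in the subtrees of $u_1,\dots,u_{l-1}$ fixes
the first $l-1$ factors and the input weights of $u_l$, and does not affect
the randomness in the subtree of $u_l$. By the induction hypothesis, the
conditional mean of the $l$th factor is at most $\exp(\lambda^2w(u_l)/N)$. We
apply this for $l=d,\dots,1$ and use (T2).

\emph{Decision node $h$ of $\Pl1$.} Here $G_j(h)=G_j(ha^*)$ and $q'=q^{a^*}$,
and every child receives the weights $q$. Thus
$Z_j(h)=e^{\lambda(V-Q_{a^*})}Z_j(ha^*)$. Averaging over the draw of $a^*$, with
the outcomes of the recursive calls held fixed, we obtain
from~\eqref{eq:backup1}
\[
  \sum_a\beta(a)\,e^{\lambda(V-Q_a)}Z_j(ha)=\sum_ap(\cI_{ha})\,Z_j(ha).
\]
The coefficients on the right are non-random and add up to one, and
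$w(ha)=w(h)$ by (T1). The bound follows from the induction hypothesis.

\emph{Decision node $h$ of $\Pl2$.} Let $a:=\nu_j(h)$, which is non-random.
Then $G_j(h)=G_j(ha)$, and the child $ha$ receives the weight
$q_j/q(\cJ_{ha})$ on $j$. From $q'_j=\beta(a)q^a_j$ and~\eqref{eq:backup2},
\[
  Z_j(h)=\frac{q_j/q(\cJ_{ha})}{q^a_j}\,
  e^{\lambda(Q_a-V)}\,e^{\lambda(V-G_j(ha))}=Z_j(ha).
\]
Since $w(ha)=w(h)$, this completes the induction.

The procedure is unchanged when we exchange the two players and replace
$\lambda$ by $-\lambda$. The same argument, with $\theta=-\lambda$
in~\eqref{eq:leaf}, therefore gives the bound on $\tilde Z_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
At the root, $w=1$, $p_i=1/m$, $q_j=1/n$, and $p'_i,q'_j\le1$.
Proposition~\ref{pr:moment} then yields
\begin{equation}\label{eq:root}
  \E e^{\lambda(v-J(\pi_1,\nu_j))}\le n\,e^{\lambda^2/N},\qquad
  \E e^{\lambda(J(\mu_i,\pi_2)-v)}\le m\,e^{\lambda^2/N}
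\end{equation}
for all $i,j$. By Markov's inequality and a union bound over the $m+n$ listed
policies, \eqref{eq:protect} fails with probability at most
\[
  (m^2+n^2)\,e^{\lambda^2/N-\lambda\epsilon}
  =(m^2+n^2)\,e^{-N\epsilon^2/4}\le\delta .\qedhere
\]
\end{proof}

\section{Finite computation}\label{sec:finite}

The policies of Theorem~\ref{th:main} involve one random number for each
decision node, including the unvisited ones. We now replace the latter by
logarithmically many numbers.

Let $\cR\subset\cT$ consist of the root and the nodes visited by the episodes
of Section~\ref{sec:sweep}. An \emph{exit} is a node of $\cT\setminus\cR$ whose
parent is in $\cR$. A \emph{plan} $\bar\pi_1$ for $\Pl1$ specifies a child at
each decision node of $\Pl1$ in $\cR$, and a distribution $p_e$ on $\cI_e$ for
each exit $e$. On reaching $e$, the player draws $i_e$ from $p_e$ and follows
$\mu_{i_e}$ to the end. Plans for $\Pl2$ are defined likewise, with indices
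$j_e$ drawn from distributions $q_e$.

To \emph{round} a plan, fix an encoding of the nodes by distinct positive
integers $x_e$, draw $\xi_0,\dots,\xi_{k-1}$ independently and uniformly from
$[0,1)$, and obtain $i_e$ by applying the quantile function of $p_e$ to
\[
  U_e:=\sum_{l=0}^{k-1}\xi_l\,x_e^l \bmod 1 .
\]
The two players use independent coefficients, and the rounded plans are pure
policies. As in the usual polynomial construction~\cite{Joffe}, any $k$ of the
$U_e$ are independent and uniform. Indeed, their Vandermonde matrix is
integer and nonsingular, so it defines a surjective homomorphism of the
$k$-dimensional torus, which preserves the uniform distribution.

\begin{lemma}[Rounding]\label{le:round}
Let $k$ be the least even integer with $k\ge\log_2(2(m+n+1)/\delta)$, let
$\eta:=\epsilon^2/k$, and suppose that $N\ge\eta^{-1}\ln(mn/(\eta\delta))$. Let
$\bar\pi_1,\bar\pi_2$ be plans, possibly dependent on the data. With
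probability at least $1-2\delta$, rounding changes each of
$J(\bar\pi_1,\nu_j)$, $J(\mu_i,\bar\pi_2)$, and $J(\bar\pi_1,\bar\pi_2)$ by at
most $\epsilon$.
\end{lemma}

\begin{proof}
Call $u\in\cT$ \emph{heavy} if $w(u)>\eta$, and consider the heavy nodes with
no heavy child. None is an ancestor of another, so a given pair
$(\mu_i,\nu_j)$ can reach at most $1/\eta$ of them, and there are at most
$mn/\eta$ in all. Each is unvisited with probability at most $e^{-N\eta}$.
Thus, with probability at least $1-\delta$, all of them lie in $\cR$, and
then so do all heavy nodes. We condition on data and plans for which this
holds, so that $w(e)\le\eta$ at every exit.

Fix one of the $m+n+1$ payoffs. Rounding changes it by
\[
  D=\sum_ew(e)\,(X_e-\E X_e),
\]
where $e$ ranges over the exits that the two policies can reach, and
$X_e\in[0,1]$ is the expected payoff given that $e$ is reached, as a function
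of $(i_e,j_e)$. Since $\sum_ew(e)\le1$, we have $\sum_ew(e)^2\le\eta$. The
$X_e$ are $k$-wise independent, so $\E D^k$ is the same as for independent
variables. For these, Hoeffding's inequality gives
$\Pr(|D|\ge t)\le2e^{-2t^2/\eta}$, and integration yields
\[
  \E D^k\le2\,(\eta/2)^{k/2}(k/2)!\le2\,(k\eta/4)^{k/2}=2\,(\epsilon/2)^k .
\]
Hence $\Pr(|D|>\epsilon)\le2^{1-k}\le\delta/(m+n+1)$, and a union bound
finishes the proof.
\end{proof}

The first part of the next result is a compact form of
Theorem~\ref{th:main}. The second recovers the self-play
condition~\eqref{eq:self}, at a higher cost that is still independent of the
numbers of states and actions.

\begin{corollary}\label{co:finite}
Under the assumptions of Theorem~\ref{th:main} on the game, each of the
following can be obtained with probability at least $1-3\delta$.
\begin{enumerate}
\item[(i)] A $2\epsilon$-protective triple, from
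$O\big(mn\epsilon^{-2}\log^2(2mn/(\epsilon\delta))\big)$ episodes on average.
Apart from sorting the episodes, it is computed with $O((m+n)T)$ operations
on real numbers and policy evaluations per episode. It is described by
$\cR$, by $O(m+n)$ numbers per node of $\cR$, and by $2k$ coefficients.
\item[(ii)] A restricted $2\epsilon$-saddle-point, from an average number of
episodes that is polynomial in $m$, $n$, $T$, $1/\epsilon$, and
$\log(1/\delta)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take the least $N$ allowed by both Theorem~\ref{th:main} and
Lemma~\ref{le:round}.

(i) Run the sweep on $\cR$, storing the input and output weights of each
node. Let the plans use the actions drawn in $\cR$ and, at an exit $e$, the
weights $(p_e,q_e)$ that the sweep passes to $e$. If the parent of $e$ is a
decision node, these are obtained by conditioning its input weights.
Otherwise, they are the output weights of the last sibling in $\cR$ that
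precedes $e$, or the input weights of the parent if there is no such
sibling. This gives the bounds on computation and storage.

In the subtree of $e$, the full sweep has
$\beta(a)=p_e(\cI_{ha})/p_e(\cI_h)$ at each decision node $h$ of $\Pl1$. All
the draws of $\Pl1$ between $e$ and a leaf $z$ therefore point toward $z$
with probability $p_e(\cI_z)$. This is also the probability that
$\mu_{i_e}$ does so. It follows that $J(\bar\pi_1,\nu_j)$ is the conditional
mean of $J(\pi_1,\nu_j)$ given the data and the draws in $\cR$, and similarly
for $\Pl2$. These data and draws determine $v$, so by Jensen's inequality
\eqref{eq:root} also holds for the plans. The plans thus
satisfy~\eqref{eq:protect} with probability at least $1-\delta$, and we
conclude with Lemma~\ref{le:round}.

(ii) Form one \emph{group} from each leaf in $\cR$, one from each exit that is
a chance node, and one from the (possibly empty) set of unvisited children
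of each chance node in $\cR$. There are $R\le(m+n)|\cR|$ groups, and each
path from the root to a leaf of $\cT$ meets exactly one. By (T2), each group
$C$ has common index sets $\cI_C,\cJ_C$. For $(i,j)\in\cI_C\times\cJ_C$, let
$M_C(i,j)$ be the expected value, under $(\mu_i,\nu_j)$, of the payoff times
the indicator that the play meets $C$. By Hoeffding's inequality,
$\lceil R^2\epsilon^{-2}\ln(2mnR/\delta)\rceil$ new episodes per pair estimate
all these entries to within $\epsilon/R$, with probability at least
$1-\delta$. Since each of the original episodes adds at most $2T$ nodes to
$\cR$, the average number of new episodes is polynomial.

Suppose that each player uses either a listed policy or a plan with a
single distribution for each group. The expected payoff is then
$\sum_Cp_C^\top M_Cq_C$, where the sum is over the groups to which the actions
in $\cR$ lead, and a listed policy corresponds to a point mass. (For a leaf
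in $\cR$, $M_C$ is constant and the distributions are immaterial.) Replacing
the matrices by their estimates changes any such sum by at most $\epsilon$.

Assign to each group the value and a mixed saddle-point $(p_C,q_C)$ of its
estimated matrix. Propagate these values up $\cR$, adding at chance nodes
and maximizing or minimizing at decision nodes. This defines two plans and a
value $v$ at the root. By backward induction, the estimated sum is at least
$v$ for $(\bar\pi_1,\nu_j)$, at most $v$ for $(\mu_i,\bar\pi_2)$, and equal to
$v$ for $(\bar\pi_1,\bar\pi_2)$. The plans therefore
satisfy~\eqref{eq:protect} and~\eqref{eq:self}, and Lemma~\ref{le:round}
applies again.
\end{proof}

\section{Impact of limited simulation}\label{sec:lower}

The results in this section apply to every learner, including those that
randomize and that choose their episodes adaptively.

\subsection{Number of episodes}

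\begin{theorem}[Optimality]\label{th:lower}
Let $m,n\ge2$ and $0<\epsilon\le1/10$. Suppose that a learner uses at most $K$
episodes and, for every game with $T=2$ and payoffs in $[0,1]$ and all lists
of lengths $m,n$, returns an $\epsilon$-protective triple with probability at
least $3/4$. Then $K\ge mn/(8192\,\epsilon^2)$. If this is required only for
deterministic games, then $K\ge3mn/256$.
\end{theorem}

\begin{proof}
Draw $\theta$ uniformly from $\{1,\dots,n\}^m$. Player $\Pl1$ selects a row
$i\le m$, and then $\Pl2$, who sees the row, selects a column $j\le n$. Surplus
actions duplicate the last row or column. The payoff is Bernoulli, with mean
$1/2-3\epsilon$ if $j=\theta_i$ and mean $1/2$ otherwise. The policy $\mu_i$
selects row $i$, and $\nu_j$ always selects column $j$.

Any pure $\pi_1$ receives $1/2-3\epsilon$ against some $\nu_j$. An
$\epsilon$-protective triple therefore has $v+\epsilon<1/2$, so $\pi_2$ must
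answer every row $i$ with $\theta_i$.

Some row $i$ is played at most $K/m$ times on average. By Markov's
inequality, it is played more than $B:=\lfloor16K/m\rfloor$ times with
probability at most $1/16$. Stop the learner, with an arbitrary answer, if it
is about to exceed this number. The stopped learner identifies $\theta_i$ with
probability at least $11/16$.

Let $\Pr_j$ be the law of its run given $\theta_i=j$, and let $\Pr_0$ be the law
when all means in row $i$ are set to $1/2$. Let $B_j$ be the mean number of
plays of $(i,j)$ under $\Pr_0$, so that $\sum_jB_j\le B$. The chain rule for
relative entropy gives
\[
  \mathrm{KL}({\Pr}_0\,\|\,{\Pr}_j)=-\tfrac12B_j\ln(1-36\epsilon^2)
  \le36\epsilon^2B_j .
\]
By Pinsker's inequality and concavity of the square root,
\[
  \frac{11}{16}\le\frac1n+\frac1n\sum_j\sqrt{18\epsilon^2B_j}
  \le\frac12+\sqrt{\frac{18\epsilon^2B}{n}} .
\]
Thus $B\ge n/(512\epsilon^2)$, and the first claim follows from $K\ge mB/16$.

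For the second claim, let the payoff be $0$ if $j=\theta_i$ and $1$ otherwise.
Again $\pi_2$ must identify every $\theta_i$. With $B$ plays of row $i$ and one
final guess, this succeeds with probability at most $(B+1)/n$. Hence
$B\ge11n/16-1\ge3n/16$.
\end{proof}

\subsection{Need for memory}

The next result shows that Corollary~\ref{co:feedback} has no counterpart in
stochastic games. It applies, in particular, to the greedy policies of any
learned $Q$-function on $\cS\times\cA$, however the samples are selected.

\begin{theorem}[State-feedback in stochastic games]\label{th:memory}
For every $L\ge1$ there is a family of games with $7L+2$ states, two actions,
$T=4$, payoffs in $\{0,1\}$, and $m=n=2$ listed state-feedback policies, for
which the following holds. If a learner uses at most $K$ episodes and, in each
game of the family, returns a $1/20$-protective triple with state-feedback
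policies with probability at least $19/20$, then $K\ge2L/25$.
\end{theorem}

\begin{proof}
Between the initial and the terminal state lie three layers of $L$, $2L$, and
$4L$ states. Whatever the first action, play moves to a uniformly random
state $x$ of the first layer. There $\Pl1$ selects a bit $a$, leading to the
state $f_2(x,a)$. Next $\Pl2$ selects a bit $b$, leading to $f_3(x,a,b)$.
Finally $\Pl1$ selects a bit $a'$, and the payoff is $1$ if $a=b=a'$ and $0$
otherwise. The family is indexed by the bijections $f_2,f_3$ onto the second
and third layers, which we draw independently and uniformly. Each list
consists of the two constant policies.

We may assume that $K<L$, and we put $\rho:=K/L$. Whenever an episode passes
through $x$, reveal $f_2(x,\cdot)$ and $f_3(x,\cdot,\cdot)$. At the end, do the
same for further values of $x$ until exactly $K$ have been revealed.
Condition on this information and on the run of the learner. The output
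policies are then fixed, and the remaining parts of $f_2,f_3$ are uniform
bijections onto the unrevealed states.

Let $\alpha_l$ be the fraction of the unrevealed states of layer $l$ at which the
output policy selects the bit $1$. The conditional mean payoffs of $\pi_1$
against the two constant policies are at most
\[
  \rho+(1-\rho)\alpha_1\alpha_3\quad\text{and}\quad
  \rho+(1-\rho)(1-\alpha_1)(1-\alpha_3).
\]
Since $\alpha_1(1-\alpha_1)\alpha_3(1-\alpha_3)\le1/16$, one of these is at most
$\rho+(1-\rho)/4$. The conditional mean payoffs of the two constant policies
against $\pi_2$ are at least $(1-\rho)\alpha_2$ and $(1-\rho)(1-\alpha_2)$, and
one of these is at least $(1-\rho)/2$. Consequently,
\[
  \Gamma:=\max_iJ(\mu_i,\pi_2)-\min_jJ(\pi_1,\nu_j)
\]
satisfies $\E\Gamma\ge(1-5\rho)/4$. On the other hand, $\Gamma\le1$ always and
$\Gamma\le1/10$ when the learner succeeds, so $\E\Gamma\le3/20$. Together these
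bounds give $\rho\ge2/25$.
\end{proof}

\begin{remark}[Randomized lists]
Theorem~\ref{th:main} also needs the listed policies to be pure, as they are
in the definition of a policy in~\cite{ADH}. Let $\Pl1$ select
$a\in\{1,\dots,L\}$, let $\Pl2$ answer with a bit $b$, and let the payoff be $1$ if $b$
differs from a hidden uniform bit $\theta_a$ and $0$ otherwise. List the uniformly random policy
for $\Pl1$ and the two constant policies for $\Pl2$. Protection by a pure
$\pi_1$ forces $v\le\epsilon$, so $\pi_2$ may miss at most a fraction
$2\epsilon$ of the $L$ independent bits. After $K$ episodes it misses a fraction
of at least $(1-K/L)/2$ on average. For $\epsilon=\delta=1/20$, this requires
$K\ge7L/10$.
\end{remark}

\section{Conclusion}

Protecting both players of a turn game with pure policies takes $\Theta(mn)$
episodes in deterministic games and $\tilde\Theta(mn/\epsilon^2)$ episodes in
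stochastic games, whatever the size of the game. As in~\cite{ADH}, the
guarantee covers only the listed opponents, and the level $v$ need not be the
value of the full game. We have not tested the playing strength of the
policies numerically. Besides the logarithmic gap between
Theorems~\ref{th:main} and~\ref{th:lower}, two questions remain open. The
first is whether the self-play condition~\eqref{eq:self} can be met in
stochastic games at the rate of Theorem~\ref{th:main}. The second is whether
the bound for state-feedback in Corollary~\ref{co:feedback} can be made
polynomial in $m$, $n$, and $\Delta$.

\end{document}
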